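# An Approximation Scheme for Adaptive Probing in Shortest Path Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

A routing service knows a distribution for the length of each of $n$ independent candidate paths, and can pay to learn any true length. It must keep probing until the posterior probability that an unprobed path beats the best probed one by $\epsilon$ is at most $\delta$. Bhaskara, Gollapudi, Kollias and Munagala [2020] approximated the optimal expected number of probes within a logarithmic factor, while enlarging $\delta$ by a constant factor. We remove both losses. For every fixed $\gamma>0$, we compute in polynomial time a policy that respects $\delta$ exactly and costs at most $1+\gamma$ times the adaptive optimum, even with arbitrary probing costs. The exponent of the running time must depend on $\gamma$ unless FPT = W[1]. We also show that this dependence disappears if $\delta$ may grow by any fixed factor greater than one.

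## 1 Introduction

Predicted travel times are cheap but uncertain, while live measurements are accurate but slow to obtain. A routing engine must therefore decide which routes to measure, and when it has measured enough. Bhaskara et al. [2020] modeled this as an adaptive probing problem on parallel edges and analyzed a greedy policy for it. In this paper we determine how well their problem can be approximated in polynomial time.

### 1.1 Model and Results

There are $n$ parallel edges whose lengths are independent and have known distributions. A policy probes edges one at a time. It may stop once the conditional probability that some unprobed edge is at least $\epsilon$ shorter than every probed edge is at most $\delta$. Let OPT be the least expected cost of such a policy.

Theorem 2.1 of Bhaskara et al. gives $O(\mathrm{OPT}\cdot\log(n/\delta))$ expected probes, with $3\delta$ in place of $\delta$. Their appendix derives a squared logarithm and $4\delta$; we compare with the stronger statement. For the special case $\delta=0$, Al-Thani and Nagarajan [2025] obtain ratio $4$ with unit costs and $5.83$ with general costs.

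**An Approximation Scheme.** In Section 2 we obtain expected cost $(1+\gamma)\mathrm{OPT}$ for every $\delta\in[0,1)$ and arbitrary costs, without relaxing $\epsilon$ or $\delta$. The running time is polynomial in the input length $N$ for each fixed $\gamma$. If $\delta$ is relaxed to $(1+\gamma)\delta$, the time improves to $f(\gamma)N^{O(1)}$.

A positive $\delta$ changes the structure of the problem. When $\delta=0$, each value of the current minimum determines one set of edges that must be probed, and these sets are nested. When $\delta>0$, the sufficient sets are the solutions of a covering knapsack constraint whose coefficients change with the current minimum. We show that, at each cost scale, a near-optimal policy needs only constantly many of these constraints, and that all of them can be met exactly.

**A Lower Bound.** In Section 3 we fix any $\epsilon>0$ and $\delta\in(0,1)$. We show that time $f(\gamma)N^{O(1)}$ is impossible without relaxing $\delta$, unless FPT = W[1]. This holds for unit costs and four possible lengths.

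### 1.2 Related Work

**Stochastic Probing.** Bhaskara et al. use the adaptive submodularity framework of Golovin and Krause [2011]. Sharper analyses of that framework, such as Al-Thani et al. [2022], still give logarithmic ratios. The closest later work is Al-Thani and Nagarajan [2025], whose minimum-value problem is the case $\delta=0$, up to the treatment of ties. Our Lemma 2.9 adapts their fixed-threshold argument. Chaplick et al. [2020] study the identification of an exact minimizer. Goel et al. [2006] and Wang et al. [2022] minimize the observed value under a probing budget.

**Approximation Schemes for Adaptive Problems.** Policies that probe in a bounded number of blocks were introduced by Bhalgat et al. [2011] and developed by Fu et al. [2018] and Segev and Singla [2021]. We follow their plan of guessing a small tree and then assigning items to its nodes. The framework of Fu et al. assumes a constant-size value space, whereas our stopping condition depends on the whole unprobed set. Our shifted decomposition into cost scales follows the one that Nielsen et al. [2025] use for non-adaptive evaluation of $k$-of-$n$ functions. Splitting a random variable into independent pieces is known from prophet inequalities [Harb, 2025].

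**Multidimensional Knapsack.** Guessing the expensive items and rounding a basic LP solution goes back to Frieze and Clarke [1984]. Our lower bound borrows from Kulik and Shachnai [2010] the idea of writing a subset-sum equation as two opposing inequalities.

## 2 Stochastic Probing Model

Let $E$ be the set of $n$ edges. The lengths $X_j$ are independent and take values in a finite set $\Lambda$. Probing edge $j$ costs a positive integer $c_j$; the original problem has $c_j=1$. The lengths, their probabilities, $\epsilon\ge0$ and $\delta\in[0,1)$ are given as rationals, and $N$ is the total input length.

We write $X_A=\min_{j\in A}X_j$, with $X_\emptyset=\infty$. Sums are abbreviated as $c(A)=\sum_{j\in A}c_j$, $w(A,L)=\sum_{j\in A}w_j(L)$, and so on.

### 2.1 Adaptive Probing Strategies

A *level* is an element of $\Lambda\cup\{\infty\}$. A *state* is a pair $(S,L)$ of an edge set and a level. A policy that has probed $S$ is in state $(S,X_S)$. Put $H_j(L)=\Pr[X_j\le L-\epsilon]$, and define

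$$\rho(S,L)=1-\prod_{j\notin S}(1-H_j(L)),\qquad \mathcal C_\delta=\{(S,L):\rho(S,L)\le\delta\}.$$

States in $\mathcal C_\delta$ are *certified*. As in Bhaskara et al., a policy *succeeds with parameters $(\epsilon,\delta)$* if it always stops in $\mathcal C_\delta$.

**Objective.** OPT is the least expected cost of a policy that succeeds with parameters $(\epsilon,\delta)$. By backward induction it is attained by a deterministic policy $\pi^*$. Let $T^*$ be the cost of $\pi^*$, viewed as a function of the lengths. Then $1\le T^*\le c(E)$.

**Theorem 2.1.** *Let $\gamma\in(0,1]$ and $\alpha\in[0,1/2]$, with $(1+\alpha)\delta<1$. A deterministic algorithm computes a deterministic policy that succeeds with parameters $(\epsilon,(1+\alpha)\delta)$ and has expected cost at most $(1+\gamma)\mathrm{OPT}$. Computing and running the policy takes time $P^{g(\gamma)}N^{O(1)}$, where $P=\min\{N,1/\alpha\}$ and $g(\gamma)=2^{2^{O(1/\gamma^2)}}$.*

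Taking $\alpha=0$, so that $P=N$, gives a polynomial-time approximation scheme with no loss in $\delta$. Any fixed $\alpha>0$ gives time $f(\gamma)N^{O(1)}$.

In the proof we replace $\alpha$ by $0$ if $\alpha\le1/N$, and otherwise round it down to a power of two. This changes $P$ by at most a factor of two. Write $\delta'=(1+\alpha)\delta$.

### 2.2 Stopping Rules and Truncation

Taking logarithms makes the stopping condition linear.

**Claim 1** (Proved in Appendix A)**.** *One can compute in polynomial time rationals $w_j(L)\in[0,2]$, nondecreasing in $L$, such that:*

1. *if $(S,L)\in\mathcal C_\delta$, then $w(E\setminus S,L)\le1$;*
2. *if $w(E\setminus S,L)\le1+\alpha/2$, then $(S,L)\in\mathcal C_{\delta'}$.*

**Definition 2.2.** A *rule* is a set $\mathcal R$ of states that is closed under enlarging $S$ and lowering $L$. In the *truncated problem* with rule $\mathcal R$, horizon $B$ and start state $\sigma$, a policy may halt anywhere. Its *charge* is $\min\{B,\text{cost of its probes}\}$ if it halts in $\mathcal R$, and $B$ otherwise. The least expected charge is $\mathrm{val}_B(\mathcal R,\sigma)$.

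The set $\mathcal C_\delta$ is a rule. Halting is never worse than exceeding the horizon, so any policy can be made to spend at most $B$. By backward induction, some optimal policy of this kind is deterministic and depends only on the current state.

**Claim 2.** *Let $\pi$ be a deterministic policy started at $(\emptyset,L_0)$, with charge $Y$. For every fixed set $A$,*

$$\mathrm{val}_B\big(\mathcal R,(A,\min\{L_0,X_A\})\big)\le\mathbb E[Y\mid (X_j)_{j\in A}].$$

*Proof.* Simulate $\pi$, answering its probes in $A$ with the given values at no cost. The other lengths keep their distributions. If $\pi$ halts in $\mathcal R$, so does the simulation, since $\mathcal R$ is a rule. $\square$

Most of our work goes into solving the truncated problem with small additive error.

**Proposition 2.3.** *Let $1/\eta\ge2$ be an integer. Given $\sigma$ and $B$, one can compute a deterministic policy that starts at $\sigma$, spends at most $B$, and whose expected charge for the rule $\mathcal C_{\delta'}$ is at most*

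$$\mathrm{val}_B(\mathcal C_\delta,\sigma)+11\eta B.$$

*The time is $P^{2^{\mathrm{poly}(1/\eta)}}$ times a polynomial in $N$ and the bit length of $B$.*

We prove this in Sections 2.3–2.5. There we delete from $E$ the edges already probed in $\sigma$, and divide all costs by $B$. The horizon is then $1$, the start state is $(\emptyset,L_0)$, and we write simply $\mathrm{val}(\mathcal R)$.

### 2.3 Surrogate Stopping Rules

This step reduces the number of levels when $\alpha>0$. Let $a=\alpha/4$, and cap the weights by setting

$$\bar w_j(L)=\min\{w_j(L),\,c_j/\eta\}.$$

If $\alpha=0$, put $L^+=L$. Otherwise let $\Phi(L)=\min\{\bar w(E,L),\,2+1/\eta\}$, group the levels by the value of $\lfloor\Phi(L)/a\rfloor$, and let $L^+$ be the largest level in the group of $L$. In both cases $L\mapsto L^+$ is nondecreasing and takes $O(P/\eta)$ values. Define the rules

$$\mathcal R_i=\{(S,L):\bar w(E\setminus S,L^+)\le1+ia\},\qquad i=1,2.$$

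**Lemma 2.4.** *We have $\mathrm{val}(\mathcal R_1)\le\mathrm{val}(\mathcal C_\delta)$. From any state in $\mathcal R_2$, one can reach $\mathcal C_{\delta'}$ by probing an explicit set of cost at most $2\eta$.*

*Proof.* For the first statement, it suffices to show that every certified $(S,L)$ with $c(S)\le1$ lies in $\mathcal R_1$. Claim 1 gives $\bar w(E\setminus S,L)\le1$, which settles the case $\alpha=0$.

For $\alpha>0$, note that $\bar w(E,L)\le1+1/\eta$. Hence $\Phi(L^+)<\Phi(L)+a<2+1/\eta$, and so $\bar w(E,L^+)<\bar w(E,L)+a$. Each $\bar w_j$ is nondecreasing, so the sum over $E\setminus S$ also grows by at most $a$.

For the second statement, probe $C=\{j\notin S:\bar w_j(L^+)<w_j(L^+)\}$. Its cost is $\eta\,\bar w(C,L^+)\le2\eta$. None of the remaining weights is capped, so $w(E\setminus(S\cup C),L^+)\le1+2a$. Now apply Claim 1 and $L\le L^+$. $\square$

The map $L\mapsto L^+$ commutes with taking minima. By backward induction, the optimal value of a state for $\mathcal R_i$ therefore depends on $L$ only through $L^+$. Until the end of Section 2.5, we replace $X_j$ by $X_j^+$ and $L_0$ by $L_0^+$, and keep only the levels of the form $L^+$. This preserves $\mathrm{val}(\mathcal R_1)$. A policy for the rounded lengths runs on the true lengths with the same charge for $\mathcal R_2$.

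### 2.4 Policies of Constant Size

A *round* probes a set of edges, called a block, all at once. An optimal policy may change its plan whenever the minimum falls. We show that, after one cheap round, the minimum falls only a bounded number of times in expectation.

**Lemma 2.5.** *Some policy with at most $d=16/\eta^3$ rounds has expected charge at most $\mathrm{val}(\mathcal R_1)+4\eta$ for the rule $\mathcal R_1$.*

*Proof.* Let $\theta$ be the least level for which some set $A$ with $c(A)\le\eta$ satisfies

$$\Pr[\min\{L_0,X_A\}\le\theta]\ge1-\eta.$$

Such a level exists, since $L_0$ qualifies. Fix such an $A$, and put $p_j=\Pr[X_j<\theta]$. By the minimality of $\theta$, every set $A'$ of cost at most $\eta$ satisfies

$$\eta<\prod_{j\in A'}(1-p_j)\le e^{-p(A')}.$$

Thus $p(A')\le1/\eta$. The same bound holds for any single edge.

Define the *$t$-segment* of a list of edges to be its longest prefix of cost at most $t$, or its first edge alone if that edge costs more than $t$. Cut any list of total cost at most $1$ into successive $\eta$-segments. Two consecutive segments together cost more than $\eta$, so there are at most $3/\eta$ segments. Therefore

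$$p(S)\le3/\eta^2\qquad\text{whenever }c(S)\le1.\tag{1}$$

Our policy first probes $A$, and quits if the level still exceeds $\theta$. Otherwise let $\pi$ be an optimal policy from the new state, with a fresh horizon $1$. We take $\pi$ to be deterministic, to depend only on its state, and to spend at most $1$. By Claim 2, the charge of $\pi$ contributes at most $\mathrm{val}(\mathcal R_1)$ in expectation.

Call a probe of $\pi$ a *hit* if it lowers the level of $\pi$. A hit on $j$ requires $X_j<\theta$, and the event that $\pi$ probes $j$ is independent of $X_j$. By (1), the expected number of hits is at most $3/\eta^2$.

Put $\beta=\eta^3/3$, and simulate $\pi$ in rounds. In each round, list the probes that $\pi$ would make from its current state if it had no further hit. Halt if the list is empty. Otherwise probe the $\beta$-segment of the list, reusing any known values. Pass the values to $\pi$ in order, until the segment ends or a hit occurs. Quit once there have been more than $1/\beta$ hits.

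Only a round with a hit can leave values unused, and these cost at most $\beta$. The expected waste is thus at most $\eta$. The first round costs at most $\eta$. Each of the two ways of quitting has probability at most $\eta$, the second by Markov's inequality. If $\pi$ halts in $\mathcal R_1$, so does the simulation. This proves the bound on the charge.

To count rounds, group those after the first into consecutive pairs. At most $1/\beta+1$ pairs have a hit in their first round. In any other pair, $\pi$ receives a whole segment and the next edge of the same list, which together cost more than $\beta$. There are at most $1/\beta$ such pairs. The total is at most $4/\beta+4\le d$ rounds. $\square$

We next bound the branching. Let $U_0(S,L)=\min\{1,c(S)\}$ on $\mathcal R_1$ and $U_0(S,L)=1$ elsewhere. Set

$$U_r(S,L)=\min_{A\subseteq E\setminus S}\mathbb E\big[U_{r-1}(S\cup A,\min\{L,X_A\})\big].$$

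This is the least expected total charge with $r$ rounds left. By induction, $U_r$ lies in $[0,1]$ and is nondecreasing in $L$.

Build a tree $\mathcal T$ of depth $d$ as follows. A node $v$ at depth $i$ has a state $(S_v,L_v)$ and a value $U_v=U_{d-i}(S_v,L_v)$. The root has state $(\emptyset,L_0)$.

If $i<d$, let $A_v$ attain the minimum defining $U_v$. We may assume $c(S_v\cup A_v)\le1$, since otherwise the value is $1$ and the empty block is no worse. Group the levels $L\le L_v$ by the value of

$$\big\lfloor (d/\eta)\,U_{d-i-1}(S_v\cup A_v,L)\big\rfloor.$$

For each group, create a child whose set is $S_v\cup A_v$ and whose level is the largest in the group.

The tree has at most $M=(d/\eta+1)^{d+1}$ nodes. Call a leaf *good* if its state lies in $\mathcal R_1$. A good leaf has $U_v=c(S_v)$, and every other leaf has $U_v=1$. For an internal node $v$ and a level $Z$, let $v[Z]$ be the child with the least level that is at least $\min\{L_v,Z\}$.

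**Lemma 2.6.** *Let $v$ be an internal node. Suppose a random level $Z$ satisfies*

$$\Pr[Z>L_{v'}]\le\Pr[X_{A_v}>L_{v'}]+\eta/d$$

*for every child $v'$ with $L_{v'}<L_v$. Then $\mathbb E[U_{v[Z]}]\le U_v+2\eta/d$.*

*Proof.* Order the children $v_1,\dots,v_k$ by increasing level, so that $L_{v_k}=L_v$. Then

$$\mathbb E[U_{v[Z]}]=U_{v_1}+\sum_{i<k}(U_{v_{i+1}}-U_{v_i})\Pr[Z>L_{v_i}].$$

The differences are nonnegative and sum to at most $1$. So this expression exceeds its value for $Z=X_{A_v}$ by at most $\eta/d$. By the grouping, the latter value is at most $U_v+\eta/d$. $\square$

### 2.5 Assigning Edges to the Tree

The algorithm does not know $\mathcal T$. It guesses a short description of $\mathcal T$ and finds blocks by linear programming.

**Rounded Data.** Let $\tau=\eta/(3M)$ and $\zeta=\eta/(4d)$. An edge is *cheap* if $c_j\le\tau$, and *expensive* if $\tau<c_j\le1$. Costlier edges occur in no block. Each $S_v$ and each $A_v$ contains at most $1/\tau$ expensive edges. Put

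$$u_j(L)=\min\{1/\zeta,\,-\ln\Pr[X_j>L]\}.$$

Compute nonnegative rationals $\hat c_j\le c_j$, $\hat w_j(L)\ge\bar w_j(L)$ and $\hat u_j(L)\le u_j(L)$ as follows.

- For a cheap edge, $\hat c_j$ and $\hat w_j$ are exact, and $\hat u_j$ has error at most $\zeta/n$.
- For an expensive edge, round $c_j$ down to a multiple of $\eta\tau$. Round $\bar w_j$ up to a multiple of $a\tau$, leaving it exact if $a=0$. Let $\hat u_j$ be a multiple of $\zeta\tau/2$ with error at most $\zeta\tau$.

Over a set with at most $1/\tau$ expensive edges, the total errors in $\hat c$, $\hat w$ and $\hat u$ are at most $\eta$, $a$ and $2\zeta$, respectively.

**Guesses.** An *antichain* is a possibly empty set of internal nodes, none of which is an ancestor of another. In $\mathcal T$, edge $j$ is used on the antichain $\{v:j\in A_v\}$. Given a tree with levels, the *signature* of an expensive edge consists of $\hat c_j$ and all the values $\hat u_j(L_v)$ and $\hat w_j(L_v)$.

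A guess has three parts:

1. a rooted tree with at most $M$ nodes, a level $L_v$ for each node, and a set of good leaves;
2. for each node, a multiple $h_v\in[0,1/\zeta]$ of $\zeta$ and a multiple $\kappa_v\in[0,1]$ of $\eta$;
3. a list of at most $M/\tau$ pairs, each consisting of a signature and an antichain.

At most $n$ signatures occur, and at most $(M/\alpha)^{O(M)}$ occur if $\alpha>0$. There are $O(P/\eta)$ levels. Since $P\ge2$, the number of guesses is $P^{\mathrm{poly}(M)}$.

**The Linear Program.** Given a guess, choose distinct expensive edges with the listed signatures and assign them the listed antichains. Discard the guess if this is impossible. All other edges that are not cheap get the empty antichain. Record these assignments as fixed $0/1$ values $x_{j\mathcal A}$.

For each cheap edge $j$, introduce variables $x_{j\mathcal A}\ge0$, one per antichain $\mathcal A$, with $\sum_{\mathcal A}x_{j\mathcal A}=1$. Put

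$$y_{jv}=\sum_{\mathcal A\ni v}x_{j\mathcal A},\qquad z_{jv}=\sum_{v'\text{ a proper ancestor of }v}y_{jv'}.$$

An antichain meets a root-to-leaf path at most once, so $z_{jv}\le1$. Writing $v^-$ for the parent of $v$, impose

$$\sum_j\hat u_j(L_v)\,y_{jv^-}\ge h_v\qquad\text{if }L_v<L_{v^-},\tag{2}$$

$$\sum_j\hat c_j\,z_{jv}\le\kappa_v\qquad\text{if $v$ is a good leaf},\tag{3}$$

$$\sum_j\hat w_j(L_v)\,z_{jv}\ge\bar w(E,L_v)-1-a\qquad\text{if $v$ is a good leaf}.\tag{4}$$

If the program is feasible, compute a vertex solution. There are at most $3M$ constraints of types (2)–(4), and one equation per cheap edge. The number of positive variables therefore exceeds the number of cheap edges by at most $3M$. Hence the set $F$ of edges with two or more positive variables has $|F|\le3M$ and $c(F)\le\eta$. Define

$$S'_v=F\cup\{j\notin F:z_{jv}=1\}.$$

Let $\mathcal S$ consist of $\emptyset$ and all the sets $S'_v$, over all guesses.

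The *correct guess* takes its tree, its good leaves and its list from $\mathcal T$. Its $\kappa_v$ is $c(S_v)$ rounded up to a multiple of $\eta$. For each non-root node, its $h_v$ is $\min\{1/\zeta,\hat u(A_{v^-},L_v)\}$ rounded down to a multiple of $\zeta$.

**Lemma 2.7.** *For the correct guess the program is feasible. Moreover:*

1. *every good leaf has $c(S'_v)\le U_v+3\eta$ and $(S'_v,L_v)\in\mathcal R_2$;*
2. *if $L_v<L_{v^-}$, then $e^{-h_v}\le\Pr[X_{A_{v^-}}>L_v]+\eta/d$.*

*Proof.* The assignment in $\mathcal T$ satisfies (2)–(4). Replacing expensive edges by others with the same signatures leaves the left sides unchanged. This proves feasibility.

At a good leaf, at most $1/\tau$ expensive edges have $z_{jv}=1$. So (3) gives

$$c(S'_v)\le c(F)+\kappa_v+\eta\le U_v+3\eta.$$

The set $S'_v$ contains every edge with $z_{jv}>0$. So (4) gives $\bar w(S'_v,L_v)\ge\bar w(E,L_v)-1-2a$. This proves part 1.

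For part 2, let $q=\Pr[X_{A_{v^-}}>L_v]$. Independence gives $u(A_{v^-},L_v)\ge\min\{1/\zeta,-\ln q\}$, and hence $h_v\ge\min\{1/\zeta,-\ln q\}-3\zeta$. The function $e^{-x}$ is decreasing and $1$-Lipschitz on $[0,\infty)$, so

$$e^{-h_v}\le\max\{e^{-1/\zeta},q\}+3\zeta\le q+4\zeta=q+\eta/d.\qquad\square$$

Constraint (2) may count fractions of one edge at several nodes of a path, as if they were independent observations. The next proof realizes them as independent observations, using a single probe of that edge.

**Lemma 2.8.** *Some randomized policy, whose probed set lies in $\mathcal S$ after every round, has expected charge at most $\mathrm{val}(\mathcal R_1)+9\eta$ for the rule $\mathcal R_2$.*

*Proof.* Use the solution for the correct guess. For each $x_{j\mathcal A}>0$, take a random level $X_{j\mathcal A}$, called a *piece*, with

$$\Pr[X_{j\mathcal A}>L]=\Pr[X_j>L]^{x_{j\mathcal A}}.$$

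Take all pieces independent. The exponents for edge $j$ sum to $1$, so we may couple the variables to have $X_j=\min_{\mathcal A}X_{j\mathcal A}$. A policy realizes this coupling by sampling the pieces from their conditional distribution after it observes $X_j$.

The policy walks down $\mathcal T$, and has probed exactly $S'_v$ when it is at $v$. It begins by probing $F$. At an internal node $v$, it probes the edges $j\notin F$ with $y_{jv}=1$. It then computes

$$Z_v=\min\{X_{j\mathcal A}:v\in\mathcal A\}$$

and moves to $v[Z_v]$. Each piece used is at least the length of a probed edge. By induction, the policy's actual level at $v$ is at most $L_v$.

The event of reaching $v$ depends only on pieces whose antichains contain a proper ancestor of $v$. None of these antichains contains $v$, so $Z_v$ is independent of that event. For a child $v'$ with $L_{v'}<L_v$, constraint (2) gives

$$\Pr[Z_v>L_{v'}]=\prod_{j:\,y_{jv}>0}\Pr[X_j>L_{v'}]^{y_{jv}}\le e^{-h_{v'}}.$$

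By part 2 of Lemma 2.7, Lemma 2.6 applies at each of the $d$ steps. The expected value of the final leaf is therefore at most $U_d(\emptyset,L_0)+2\eta$. By Lemma 2.5, this is at most $\mathrm{val}(\mathcal R_1)+6\eta$.

At a good leaf the charge is at most $U_v+3\eta$, by part 1 of Lemma 2.7. At any other leaf it is at most $1=U_v$. $\square$

*Proof of Proposition 2.3.* Consider policies that, from a state $(S,L)$ with $S\in\mathcal S$, either halt or probe $S'\setminus S$ for some strict superset $S'\in\mathcal S$. This is a finite acyclic Markov decision process. Backward induction in exact rational arithmetic finds a deterministic policy of least expected charge for $\mathcal R_2$, in time polynomial in $|\mathcal S|$ and the input length. Randomization and memory do not help in such a process, so Lemma 2.8 bounds its charge.

When this policy halts in $\mathcal R_2$, probe the set from Lemma 2.4. The expected charge for $\mathcal C_{\delta'}$ is then at most $\mathrm{val}(\mathcal C_\delta)+11\eta$. Finally, make the policy halt before it would exceed the horizon.

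We solve $P^{\mathrm{poly}(M)}$ programs, each with at most $n2^M$ variables. Since $M=2^{\mathrm{poly}(1/\eta)}$, the time bound follows. $\square$

### 2.6 The PHASES Algorithm

The cost $T^*$ may be spread over many scales. We can afford an additive error at a large scale only if we rarely reach that scale. The following sets ensure this.

**Lemma 2.9.** *For every rational $t>0$, one can compute in polynomial time a set $G(t)$ with $c(G(t))\le4t$ and*

$$q(t):=\Pr\big[(G(t),X_{G(t)})\notin\mathcal C_\delta\big]\le\Pr[T^*>t].$$

*The number $q(t)$ is also computable in polynomial time.*

*Proof.* Let $\mathcal K$ be the family of sets $A$ with $\sum_{j\in A}\lfloor nc_j/t\rfloor\le n$. It contains every set of cost at most $t$, and all its members cost at most $2t$. The knapsack dynamic program optimizes exactly over $\mathcal K$ any product of nonnegative rationals indexed by $A$ or by $E\setminus A$.

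We can therefore find the largest $\theta\in\Lambda$ such that $(C,\theta)$ is certified for some $C\in\mathcal K$. If there is no such $\theta$, then $T^*>t$ always, and we take $G(t)=\emptyset$.

Otherwise let $A\in\mathcal K$ minimize $\prod_{j\in A}\Pr[X_j>\theta]$, and call the minimum $\mu$. Put $G(t)=A\cup C$. The resulting state is certified whenever $X_A\le\theta$, so $q(t)\le\mu$.

For any deterministic policy that spends at most $t$, the probability that all observed lengths exceed $\theta$ is at least

$$\min_{c(A')\le t}\ \prod_{j\in A'}\Pr[X_j>\theta]\ \ge\ \mu.$$

This follows by induction on the number of edges: condition on the first probe $j$, and apply the statement to $E\setminus\{j\}$ with budget $t-c_j$.

Apply this to $\pi^*$, halted before its cost exceeds $t$. If all its observations exceed $\theta$, then $T^*>t$, by the maximality of $\theta$. Thus $\mu\le\Pr[T^*>t]$. Finally, $q(t)$ is read off from the distribution of $X_{G(t)}$. $\square$

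*Remark.* Probing $G(1),G(2),G(4),\dots$ until the state is certified has expected cost at most $\sum_{s\ge0}4\cdot2^s\Pr[T^*>2^{s-1}]\le16\,\mathrm{OPT}$. So a fixed probing order already gives a constant ratio with no loss in $\delta$.

Let $\lambda=1/\lceil12/\gamma\rceil$, $m=1/\lambda^2$ and $\eta=2^{-m}/11$. For a shift $r\in\{1,\dots,m\}$ and $i\ge0$, define

$$B_i=2^{im-r},\qquad G_i=G(\lambda B_i),\qquad q_i=q(\lambda B_i),\qquad\sigma_i=(G_i,X_{G_i}).$$

Since $4\lambda B_0<1$, we have $G_0=\emptyset$ and $q_0=1$. Let $\ell$ be the first index with $\lambda B_\ell\ge c(E)$. Then $q_\ell=0$ and $\ell=O(N)$.

---

**Algorithm 1** PHASES

1. Choose the shift $r$ that minimizes $\sum_{i<\ell}B_iq_i$.
2. For $i=1,\dots,\ell$:
   - Run the policy of Proposition 2.3 from $\sigma_{i-1}$ with horizon $B_i$, answering repeated probes from memory. If it halts in $\mathcal C_{\delta'}$, leave the loop.
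   - Probe $G_i$. If $\sigma_i\in\mathcal C_\delta$, leave the loop.
3. Return the shortest probed edge.

---

*Proof of Theorem 2.1.* The algorithm leaves the loop by phase $\ell$, because $q_\ell=0$. At that point its actual state lies in $\mathcal C_{\delta'}$, because $\mathcal C_{\delta'}$ is a rule containing $\mathcal C_\delta$. Each $\sigma_i$ has at most $|\Lambda|+1$ possible values, so all the phase policies can be computed in advance within the stated time.

Let $I_i$ be the indicator of $\sigma_{i-1}\notin\mathcal C_\delta$, so that $\mathbb E[I_i]=q_{i-1}$. If $I_i=1$, let $Y_i$ be the charge that the policy of phase $i$ incurs on the realized lengths, whether or not that phase is reached. If $I_i=0$, let $Y_i=0$.

Phase $i$ is reached only if $I_i=1$, and its policy spends at most $Y_i$. The set $G_i$ is then probed only if $Y_i=B_i$, in which case it costs at most $4\lambda Y_i$. The total cost is therefore at most $(1+4\lambda)\sum_iY_i$.

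We have $11\eta B_i=B_{i-1}$. Proposition 2.3, together with Claim 2 applied to $\pi^*$ and $G_{i-1}$, gives

$$\begin{aligned}\mathbb E[Y_i]&\le\mathbb E\big[I_i\min\{T^*,B_i\}\big]+B_{i-1}q_{i-1}\\&\le\mathbb E\big[\min\{T^*,B_i\}-\min\{T^*,B_{i-1}\}\big]+2B_{i-1}q_{i-1}.\end{aligned}$$

Summing over $i$ yields $\sum_i\mathbb E[Y_i]\le\mathrm{OPT}+2\sum_{i<\ell}B_iq_i$.

The exponents $im-r$ are distinct for distinct pairs $(i,r)$. By Lemma 2.9, the total of $\sum_{i<\ell}B_iq_i$ over all $m$ shifts is at most

$$\sum_{s\in\mathbb Z}2^s\Pr[T^*>\lambda2^s]\le2\,\mathrm{OPT}/\lambda.$$

The chosen shift thus has $\sum_{i<\ell}B_iq_i\le2\lambda\,\mathrm{OPT}$. The expected cost is at most $(1+4\lambda)^2\mathrm{OPT}\le(1+\gamma)\mathrm{OPT}$. $\square$

## 3 Exact Failure Probability: A Lower Bound

**Theorem 3.1.** *Fix rationals $\epsilon>0$ and $\delta\in(0,1)$, and consider instances with unit costs and $|\Lambda|=4$. Suppose a deterministic algorithm, given $\gamma$, computes and runs a policy that succeeds with parameters $(\epsilon,\delta)$ at expected cost at most $(1+\gamma)\mathrm{OPT}$.*

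1. *If its time is $f(\gamma)N^{O(1)}$ for a computable $f$, then FPT = W[1].*
2. *If its time is polynomial in $N$ and $1/\gamma$, then P = NP.*

*Proof.* In Sized Subset Sum we are given positive integers $b_1,\dots,b_m,t,k$, and ask whether exactly $k$ of the $b_j$ sum to $t$. The problem is NP-hard, and it is W[1]-hard with parameter $k$ [Downey and Fellows, 1995]. We may assume $k\le m$.

Put $p=1/(2k+2)$. Add $O_\delta(k^3)$ copies of $t+1$, which belong to no solution, so that

$$m\ge2k\qquad\text{and}\qquad\frac6m\ln\frac1{1-\delta}\le\frac p{4(k+2)^2}.\tag{5}$$

With $a_j=kb_j-t$, a solution is a $k$-set $J\subseteq\{1,\dots,m\}$ with $a(J)=0$.

**Construction.** Let $R=1+\max_j|a_j|$, $K=10mR$ and $\Sigma=\sum_ja_j$. The edges are $0,1,\dots,m$. Define

$$y_j=K+a_j,\qquad y'_j=K+4R-a_j\qquad(1\le j\le m),$$

$$y_0=4R(m-k)-2\Sigma,\qquad y'_0=3K,\qquad W=(m-k)(K+4R)-\Sigma+\tfrac12.$$

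Then $0\le y_j\le y'_j\le3K$ for all $j$. Also $y_0\le6mR$ and $W\ge mK/2$.

Measure lengths in units of $\epsilon/2$. Let $X_j\in\{0,1,2,3\}$ satisfy

$$\Pr[X_j=0]=1-(1-\delta)^{y_j/W},\quad\Pr[X_j\le1]=1-(1-\delta)^{y'_j/W},\quad\Pr[X_j\le2]=p.$$

By (5), $\Pr[X_j\le1]\le p/(4(k+2)^2)$, so these are valid distributions. The state $(S,2)$ is certified exactly when $y(E\setminus S)\le W$, and $(S,3)$ exactly when $y'(E\setminus S)\le W$.

To make the input rational, round the first two probabilities down to a common binary precision. Polynomially many bits ensure that each implied value of $y_j$ or $y'_j$ changes by less than $1/(2m+2)$. The original sums are integers and $W$ is a half-integer, so the certified states are unchanged.

**Certified States.** Put $J=S\setminus\{0\}$. Substituting the definitions gives

$$(S,2)\in\mathcal C_\delta\iff(k-|J|)K-a(J)-y_0\mathbf 1[0\in S]\le0,$$

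$$(S,3)\in\mathcal C_\delta\iff(k-|J|)(K+4R)+a(J)+3K\,\mathbf 1[0\notin S]\le0.$$

Since $|a(J)|\le mR$ and $y_0\le6mR$, we obtain two facts.

- (F1) For $|S|\le k$, the state $(S,2)$ is certified if and only if $0\notin S$, $|J|=k$ and $a(J)\ge0$.
- (F2) For $|S|\le k+1$, the state $(S,3)$ is certified if and only if $0\in S$, $|J|=k$ and $a(J)\le0$.

If a solution $J$ exists, probe $J$, and then probe edge $0$ only if all $k$ lengths were $3$. This policy succeeds, so

$$\mathrm{OPT}\le V:=k+(1-p)^k.$$

**Recovering a Solution.** Take any deterministic policy that succeeds, and let $T$ be its number of probes. For the analysis, let it continue in a fixed order after stopping, so that its first $k+1$ probes are always defined. Let $S_i$ be the set of its first $i$ probes when every answer is $3$.

Suppose $S_k$ is not a solution. By (F1) and (F2), the states $(S_k,2)$ and $(S_{k+1},3)$ cannot both be certified. If $(S_k,2)$ is not certified, let $\mathcal F$ be the event that the first $k-1$ answers are $3$ and the next is at most $2$. Otherwise let $\mathcal F$ be the event that the first $k+1$ answers are $3$. Since $(1-p)^{k+1}\ge1/2$, we have $\Pr[\mathcal F]\ge p/2$ in both cases.

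Let $\mathcal E$ be the event that the first $k$ answers are $3$. Let $\mathcal Z$ be the event that one of the first $k+1$ answers is at most $1$. Outside $\mathcal Z$, facts (F1) and (F2) give $T\ge k+\mathbf 1_{\mathcal E}$, and $\mathcal F$ forces one further probe. Hence

$$\mathbb E[T]\ge k+(1-p)^k+p/2-(k+2)\Pr[\mathcal Z]\ge V+p/4.$$

Take $\gamma=1/(16(k+1)^2)$, so that $(1+\gamma)V\le V+p/8$. If a solution exists, the set $S_k$ of any $(1+\gamma)$-approximate policy must be a solution. We can therefore decide Sized Subset Sum by answering $3$ to the policy's first $k$ probes and checking $S_k$. Both statements follow. $\square$

## 4 Conclusion

The probing problem of Bhaskara et al. admits a polynomial-time approximation scheme that preserves the failure probability. Unless FPT = W[1], a running time whose exponent is independent of the accuracy requires slack in that probability, and any fixed slack is enough. Our dependence on $\gamma$ is far too large for practical use, and reducing it is a natural next question. Another is to handle overlapping paths, whose lengths are correlated.

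## A Omitted Proofs

### A.1 Proof of Claim 1

If $\delta=0$, take $w_j(L)=2$ when $H_j(L)>0$, and $w_j(L)=0$ otherwise. Both parts are immediate.

Suppose $\delta>0$, and define

$$\omega_j(L)=\min\Big\{2,\ \frac{\ln(1-H_j(L))}{\ln(1-\delta)}\Big\},$$

with $\omega_j(L)=2$ if $H_j(L)=1$. For $1\le x<2$,

$$\omega(E\setminus S,L)\le x\iff1-\rho(S,L)\ge(1-\delta)^x.\tag{6}$$

Let $D\ge2$ be the product of the denominators of $\delta$ and of all input probabilities. Put $\xi=\alpha/2$ if $\alpha>0$, and $\xi=D^{-n}$ if $\alpha=0$. Compute nonnegative rationals with

$$\omega_j(L)-\xi/n\le w_j(L)\le\omega_j(L).$$

Polynomially many bits suffice. Replacing $w_j(L)$ by $\max_{L'\le L}w_j(L')$ preserves these bounds and makes $w_j$ nondecreasing.

Part 1 follows from (6) with $x=1$. For part 2, the hypothesis gives $\omega(E\setminus S,L)\le1+\alpha/2+\xi<2$. By (6) and Bernoulli's inequality,

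$$\rho(S,L)\le(1+\alpha/2+\xi)\delta.$$

For $\alpha>0$, the right side equals $\delta'$. For $\alpha=0$, it is less than $\delta+D^{-n}$. Both $\rho(S,L)$ and $\delta$ are integer multiples of $D^{-n}$, so $\rho(S,L)\le\delta$. $\square$
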